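# A Short Proof of Finite-Sample Consistency for Kernel Granger Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Granger Component Analysis (KGCA) learns a driving and a driven component of a time series by maximizing a sum of log ratios of ridge risks. Its main guarantee, due to Francis [2026], is a uniform finite-sample bound on this objective, from which conditional recovery follows. The original proof uses covering numbers, an independent-block coupling, Hoeffding's inequality, and a perturbation bound for regularized inverses. We give a proof that consists of one induction and one Cauchy–Schwarz estimate, and whose only cited ingredient is Hoeffding's lemma for a single bounded variable. It yields the theorem with its original constants. It also shows that the entropy and risk-floor assumptions are unnecessary, and it reduces the dependence on the ridge penalty from $\tau^{-2}$ to $\tau^{-1}$.

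## 1 Introduction

Directed dependence between two time series is commonly measured by how much the history of one helps to predict the other [Granger, 1969]. Granger Component Analysis searches for linear projections of a multivariate series with large predictive gain [Dmochowski, 2023]. KGCA extends the search to a reproducing kernel Hilbert space (RKHS) [Francis, 2026]. Because the components are chosen from the data, a statistical guarantee must control the objective over all candidates at once.

Theorem 7 of Francis [2026] provides this control for $\beta$-mixing observations. Its proof treats the candidates as a generic bounded function class and each ridge risk as a matrix expression. Two properties of the class allow a more direct argument. The candidates lie in an RKHS ball, so their lagged second moments are all controlled by finitely many vector averages. They also have unit variance, so each ridge objective dominates its own sampling error up to a small factor. This comparison holds for every coefficient vector, and the ridge problems never have to be solved.

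**Contributions.** (i) We give a short, self-contained proof of the finite-sample theorem, including its constants and its recovery and consistency conclusions. (ii) The same proof removes two of its hypotheses and gives an error bound that is never larger.

## 2 Related work and background

The closest work is Francis [2026, Appendix B.9], which contains the only earlier proof known to us. We keep its reduction to second moments, its division of time into residue classes, and its standard final step from uniform convergence to recovery. The remaining steps are replaced, as listed in Table 1.

Representing second moments by tensor products is standard in kernel methods, for example in kernel canonical correlation analysis [Fukumizu et al., 2007]. Concentration of such operators under mixing has been studied by Mollenhauer et al. [2022], Kostic et al. [2022], and Mirzaei et al. [2025]. A common route combines the independent blocks of Yu [1994] with an inequality such as that of McDiarmid [1989] or Pinelis [1994]. Our Proposition 1 is an estimate of this known type, which we prove directly. The square-root potential in its proof comes from online linear optimization [Abernethy et al., 2008, McMahan and Orabona, 2014]. The link between that subject and tail bounds is developed by Rakhlin and Sridharan [2017].

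Comparing two ridge objectives multiplicatively at every coefficient vector is a familiar device in randomized linear algebra [Avron et al., 2017, Musco and Woodruff, 2017, Lemma 26]. We observe that unit variance supplies such a comparison for KGCA, and that a multiplicative comparison is exactly what a logarithmic objective needs.

## 3 Consistency of Kernel Granger Component Analysis

### 3.1 Kernel Components

We observe $x_1,\dots,x_T$ from a strictly stationary process. Its mixing coefficient $\beta(j)$ is the total variation distance, taken as a supremum over events, between the joint law of $\big((x_t)_{t\le0},(x_t)_{t\ge j}\big)$ and the product of the two marginal laws. Mixing is *geometric* if $\beta(j)\le c_0e^{-c_1j}$ for some $c_0,c_1>0$.

Let $\mathcal H$ be the RKHS of a kernel with $k(x,x)\le\kappa^2$. As in the original theorem, we assume measurability and separability. The component class is

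$$
\mathcal F_B=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le B,\ \ \mathbb Ef(x_t)=0,\ \ \mathbb Ef(x_t)^2=1\},
$$

and it contains the target components $f^\star,g^\star$. Fix a lag order $L\ge1$ and put $N=T-L$, $d=2L$, and $M_0=B\kappa$. We call $(x_{t-L},\dots,x_t)$ *block* $t$, and write $\widehat{\mathbb E}$ for the average over $t=L+1,\dots,T$.

### 3.2 Ridge and Time-Reversal Objective

For $f,g\in\mathcal F_B$, let $y_t=f(x_t)$ and $z_t=g(x_t)$. KGCA uses four regressions, each with at most $d$ regressors.

| Risk | Response $a_t$ | Regressors $A_t$ |
|---|---|---|
| $\Psi_{\rm r}$ | $z_t$ | $z_{t-1},\dots,z_{t-L}$ |
| $\Psi_{\rm f}$ | $z_t$ | $z_{t-1},\dots,z_{t-L},\ y_{t-1},\dots,y_{t-L}$ |
| $\tilde\Psi_{\rm r}$ | $y_{t-L}$ | $y_{t-L+1},\dots,y_t$ |
| $\tilde\Psi_{\rm f}$ | $y_{t-L}$ | $y_{t-L+1},\dots,y_t,\ z_{t-L+1},\dots,z_t$ |

Given a penalty $\tau>0$, each risk is $\Psi=\min_wR(w)$, where

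$$
R(w)=\mathbb E(a_t-A_t^\top w)^2+\tau\|w\|_2^2 .
$$

The population score is

$$
Q(f,g)=\log\Psi_{\rm r}-\log\Psi_{\rm f}+\log\tilde\Psi_{\rm r}-\log\tilde\Psi_{\rm f}. \tag{1}
$$

Replacing $\mathbb E$ by $\widehat{\mathbb E}$ defines $\widehat R$, $\widehat\Psi$, and $\widehat Q$. A pair $(\hat f,\hat g)\in\mathcal F_B^2$ is a *$\xi_N$-maximizer* if $\widehat Q(\hat f,\hat g)\ge\sup_{\mathcal F_B^2}\widehat Q-\xi_N$.

### 3.3 Theoretical properties and comparison of proofs

We summarize the results here. Appendix A gives the full statements and proofs.

**Uniform control.** Fix $\delta\in(0,1)$ and an integer $q>L$ such that

$$
N\beta(q-L)\le\delta/2,\qquad m=\lfloor N/q\rfloor\ge1. \tag{2}
$$

Define

$$
s=\sqrt{2\log\frac{2q(L+1)^2}{\delta}},\qquad
\gamma=\frac{M_0^2(1+s)}{\sqrt m},\qquad
\bar\varepsilon_N=\frac{16}{3}\Big(1+\frac{4d}{\tau}\Big)\gamma . \tag{3}
$$

If $\bar\varepsilon_N\le4$, then $\sup|\widehat Q-Q|\le\bar\varepsilon_N$ with probability at least $1-\delta$ (Theorem 3). The original theorem makes the same assertion for a quantity $\varepsilon_N$ that is always at least $\bar\varepsilon_N$ (Corollary 4).

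**Conditional recovery.** Let $\operatorname{dist}(f,g)$ be the distance in $L_2(P_X)\times L_2(P_X)$ from $(f,g)$ to the four pairs $(\pm f^\star,\pm g^\star)$, where $P_X$ is the law of $x_t$. The separation assumption of Francis [2026] is that each $\epsilon>0$ has an $\eta_\epsilon>0$ such that, on $\mathcal F_B^2$,

$$
\operatorname{dist}(f,g)\ge\epsilon\ \Longrightarrow\ Q(f^\star,g^\star)-Q(f,g)\ge\eta_\epsilon . \tag{4}
$$

Under this assumption, uniform control gives recovery within $\epsilon$ whenever $2\bar\varepsilon_N+\xi_N<\eta_\epsilon$.

Table 1: **Ingredients of the two proofs.**

| Task | Francis [2026] | This paper |
|---|---|---|
| Uniformity in $f,g$ | Sup-norm net, entropy assumption | Reproducing property |
| Concentration under mixing | Block coupling, Hoeffding's inequality | One induction from Hoeffding's lemma |
| Log ridge risks | Closed form, resolvent identity, assumed risk floor | Cauchy–Schwarz before minimizing |

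## 4 Conclusion

The finite-sample guarantee for KGCA follows from concentration of $(L+1)^2$ vector averages and a pointwise comparison of ridge objectives. Working with these objects removes the net, the coupling, and the matrix perturbation argument, along with two assumptions. Recovery remains conditional on realizability, separation, and near-global optimization.

# Appendix

## A Proofs and Derivations

### A.1 Two elementary facts

Hoeffding's lemma [Hoeffding, 1963] states that a real random variable $X$ with values in an interval of length $2$ satisfies

$$
\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2/2}\qquad\text{for all }\lambda>0. \tag{5}
$$

Next, let $U$ depend on $(x_t)_{t\le t_0}$ and $V$ on $(x_t)_{t\ge t_0+j}$, and let $V'$ be a copy of $V$ independent of $U$. For measurable $G$ with values in $[0,1]$,

$$
\mathbb EG(U,V)\le\mathbb EG(U,V')+\beta(j). \tag{6}
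$$

This is the definition of $\beta(j)$, applied to the events $\{G>c\}$ and integrated over $c\in[0,1]$.

### A.2 Lagged second moments

**Proposition 1** (Uniform moment bound)**.** *Under Eqn. (2), with probability at least $1-\delta$,*

$$
\big|(\widehat{\mathbb E}-\mathbb E)\,f(x_{t-i})g(x_{t-j})\big|\le\gamma
\qquad\text{for all }f,g\in\mathcal F_B\text{ and }0\le i,j\le L. \tag{7}
$$

*Proof.* For each lag pair $p=(i,j)$, define vectors in the Hilbert space $\mathcal H\otimes\mathcal H$ by

$$
v_t^p=\kappa^{-2}\,k(x_{t-i},\cdot)\otimes k(x_{t-j},\cdot),\qquad \mu^p=\mathbb Ev_t^p .
$$

Then $\|v_t^p\|\le1$ and $f(x_{t-i})g(x_{t-j})=\kappa^2\langle f\otimes g,v_t^p\rangle$. Since $\|f\otimes g\|\le B^2$, it suffices to show that $\|\widehat{\mathbb E}v_t^p-\mu^p\|\le(1+s)/\sqrt m$ for every $p$.

Let $t_1<\dots<t_n$ be the times of $\{L+1,\dots,T\}$ in one residue class modulo $q$, so that $n\ge m$. For $0\le\ell\le n$ and $\lambda=s/\sqrt n$, put

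$$
S_\ell^p=\sum_{r=1}^{\ell}(v_{t_r}^p-\mu^p),\qquad
\Phi_\ell(S)=\exp\Big(\lambda\sqrt{\|S\|^2+n-\ell}-\ell\lambda^2/2\Big).
$$

Fix $S$ and $\ell\ge1$. The variable $\sqrt{\|S+v_t^p-\mu^p\|^2+n-\ell}$ is a $1$-Lipschitz function of a vector in the unit ball, so it lies in an interval of length $2$. By Jensen's inequality and $\mathbb E\|v_t^p-\mu^p\|^2\le1$, its mean is at most $\sqrt{\|S\|^2+n-\ell+1}$. Eqn. (5) therefore gives

$$
\mathbb E\,\Phi_\ell(S+v_t^p-\mu^p)\le\Phi_{\ell-1}(S). \tag{8}
$$

Now set $G_\ell=\min\{1,\ e^{-s-s^2/2}\sum_p\Phi_\ell(S_\ell^p)\}$. Each block in the class begins $q-L$ steps after the previous one ends. By Eqn. (6), we may replace block $t_\ell$ in $\mathbb EG_\ell$ by an independent copy at cost $\beta(q-L)$. Averaging over that copy, using Eqn. (8) and $\mathbb E\min\{1,X\}\le\min\{1,\mathbb EX\}$, gives

$$
\mathbb EG_\ell\le\mathbb EG_{\ell-1}+\beta(q-L).
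$$

At the start, $G_0\le(L+1)^2e^{-s^2/2}=\delta/(2q)$. At the end, $G_n=1$ whenever some $\|S_n^p\|$ exceeds $(1+s)\sqrt n$. Hence

$$
\mathbb P\Big(\max_p\|S_n^p/n\|>\frac{1+s}{\sqrt m}\Big)\le\mathbb EG_n\le\frac{\delta}{2q}+n\beta(q-L).
$$

Over the $q$ classes, these bounds sum to $\delta/2+N\beta(q-L)\le\delta$. The claim follows because $\widehat{\mathbb E}v_t^p-\mu^p$ is a convex combination of the class averages $S_n^p/n$. □

### A.3 Relative error of ridge risks

**Proposition 2** (From moments to the score)**.** *If Eqn. (7) holds and $\bar\varepsilon_N\le4$, then $|\widehat Q-Q|\le\bar\varepsilon_N$ on $\mathcal F_B^2$.*

*Proof.* Take any of the four regressions and any $w$. The penalties in $\widehat R$ and $R$ cancel, so expanding the square gives

$$
|\widehat R(w)-R(w)|\le\gamma\,(1+\|w\|_1)^2 .
$$

Let $\sigma=\|a_t-A_t^\top w\|_{L_2}$. The response and each regressor have $L_2$ norm one, so the triangle inequality gives $1\le\sigma+\|w\|_1$. By Cauchy–Schwarz,

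$$
(1+\|w\|_1)^2\le\big(\sigma+2\sqrt d\,\|w\|_2\big)^2\le\Big(1+\frac{4d}{\tau}\Big)R(w). \tag{9}
$$

Thus $(1-\theta)R\le\widehat R\le(1+\theta)R$ everywhere, where $\theta=(1+4d/\tau)\gamma=\frac3{16}\bar\varepsilon_N\le\frac34$. Eqn. (9) also shows that $\Psi>0$. Minimizing over $w$ gives $\widehat\Psi/\Psi\in[1-\theta,1+\theta]$. Eqn. (1) has two logarithms of each sign, so

$$
|\widehat Q-Q|\le2\log\frac{1+\theta}{1-\theta}\le\frac{16}{3}\theta=\bar\varepsilon_N .
$$

The second inequality holds at $\theta=0$ and at $\theta=\frac34$, since $\log7<2$. It holds between them by convexity. □

### A.4 Objective control and consistency

**Theorem 3** (Consistency without entropy or risk-floor assumptions)**.** *In the setting of Sections 3.1–3.2, assume Eqn. (2) and $\bar\varepsilon_N\le4$. With probability at least $1-\delta$, the following hold together.*

*(a) $\sup_{f,g\in\mathcal F_B}|\widehat Q(f,g)-Q(f,g)|\le\bar\varepsilon_N$.*

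*(b) Every $\xi_N$-maximizer satisfies $Q(f^\star,g^\star)-Q(\hat f,\hat g)\le2\bar\varepsilon_N+\xi_N$.*

*(c) Under Eqn. (4), $2\bar\varepsilon_N+\xi_N<\eta_\epsilon$ implies $\operatorname{dist}(\hat f,\hat g)<\epsilon$.*

*Moreover, suppose that mixing is geometric, Eqn. (4) holds, and $L,B,\tau$ are fixed. If $\xi_N\to0$, then $\operatorname{dist}(\hat f,\hat g)\to0$ in probability.*

*Proof.* Propositions 1 and 2 give (a). On the same event,

$$
Q(f^\star,g^\star)\le\widehat Q(f^\star,g^\star)+\bar\varepsilon_N\le\widehat Q(\hat f,\hat g)+\bar\varepsilon_N+\xi_N\le Q(\hat f,\hat g)+2\bar\varepsilon_N+\xi_N .
$$

This is (b), and (c) follows from the contrapositive of Eqn. (4). Under geometric mixing, each fixed $\delta$ admits a choice $q=O(\log N)$ satisfying Eqn. (2) for large $N$. Then $\bar\varepsilon_N=O\big(\sqrt{\log N\,\log\log N/N}\big)$. By (c), $\limsup_N\mathbb P(\operatorname{dist}(\hat f,\hat g)\ge\epsilon)\le\delta$ for all $\epsilon$ and $\delta$. □

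It remains to check that this bound implies the original one with its stated constants.

**Corollary 4** (Theorem 7 of Francis [2026])**.** *Assume Eqn. (2). Let $H(h)$ be the logarithm of the sup-norm covering number of $\mathcal F_B$ at radius $h>0$. Suppose that all four population risks are at least $\rho>0$ on $\mathcal F_B^2$. Put $J_0=4(d+1)^2$ and*

$$
u_N=4M_0h+M_0^2\sqrt{\frac2m\Big(2H(h)+\log\frac{4qJ_0}{\delta}\Big)},
$$

$$
C_\tau=1+\frac{2dM_0^2}{\tau}+\frac{d^2M_0^4}{\tau^2},\qquad
\varepsilon_N=\frac{8C_\tau u_N}{\rho}.
$$

*If $C_\tau u_N\le\rho/2$, then every conclusion of Theorem 3 holds with $\varepsilon_N$ in place of $\bar\varepsilon_N$.*

*Proof.* The hypothesis says that $\varepsilon_N\le4$, so it suffices to show $\bar\varepsilon_N\le\varepsilon_N$. Unit variance and $|f|\le M_0$ give $\rho\le R(0)=1\le M_0^2$. For $r=d/\tau$, the inequality $(2r-1)^2\ge0$ gives

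$$
1+4r\le\tfrac43(1+r)^2\le\tfrac43C_\tau .
$$

Next, $2\log(4qJ_0/\delta)\ge s^2+2\log8\ge s^2+4$, while Cauchy–Schwarz gives $1+s\le\frac{\sqrt5}{2}\sqrt{s^2+4}$. Since $\frac{\sqrt5}2<\frac98$, we have $\gamma\le\frac98u_N$. Therefore

$$
\bar\varepsilon_N\le\tfrac{16}{3}\cdot\tfrac43\cdot\tfrac98\,C_\tau u_N=8C_\tau u_N\le\varepsilon_N .\qquad\square
$$

## B Discussion

**Separability.** Separability of $\mathcal H$ is used only to make the vectors $v_t^p$ measurable with well-defined means. It is enough that $\mathcal F_B$ consists of pointwise limits of sequences from a countable subfamily of measurable functions. Norm-bounded pointwise limits in an RKHS are weak limits, so the closed span of this subfamily contains $\mathcal F_B$. One then replaces $k(x,\cdot)$ in Proposition 1 by its projection onto that span.

**Scope.** Our proof relies on the RKHS norm bound and on unit population variance, both of which are hypotheses of the original theorem. Like that theorem, it concerns bounded kernels, the population-normalized class, and a near-global maximizer. It does not establish the separation assumption or the convergence of the non-convex training algorithm.
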